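# Optimal regularisation of discrete probabilities by marginal counts and its limits in multiway tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage estimators compute the probability of a cell from its count and a few marginal counts. We ask how closely one can approach the best of *all* functions of these counts, chosen with knowledge of the distribution so as to minimise the Kullback–Leibler risk. For any fixed family of margins of a multinomial table with a fixed number of variables, the minimax regret is shown to be $n^{-\rho+o(1)}$, where $\rho$ is given by entropy inequalities of Slepian–Wolf type. For unrestricted alphabets, $\rho$ equals $2/3$, $1/4$ and $1/6$ for the margins used by the uniform, independence and conditional independence targets. For the margins of a decomposable model with three or more cliques the regret does not tend to zero. If the function is optimised for the sample at hand rather than on average, this failure occurs as soon as two margins are not nested. The upper bound is attained by a cross-validation estimator, which is not claimed to be computationally efficient.

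**Keywords** Discrete distribution · Shrinkage estimator · Sparse contingency table · Minimax regret · Cross-validation · Entropy inequalities · Decomposable model

## 1 Introduction

This paper determines how well the probabilities of a sparse contingency table can be regularised by means of its marginal counts. The question arises in information based variable selection, where joint distributions have to be estimated from about one observation per cell. Hausser and Strimmer (2009) shrink the cell fractions towards the uniform distribution, and Sechidis et al. (2019) towards the product of the marginals. Łazęcka and Mielniczuk (2022) propose to aim at the weight which is best for the observed sample, and estimate it by cross-validation.

These methods tune one number in a prescribed formula. Behind them lie more basic questions. Can the best formula itself be learned from the data? Which margins may it use? Is optimality for the observed sample attainable beyond a single weight?

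For formulas which use only the count of the cell, such questions belong to compound decision theory (Robbins 1951; Good 1953) and are well understood. Up to logarithms, the regret is $n^{-1/2}$ against the best formula for the sample (Acharya et al. 2013; Orlitsky and Suresh 2015). It is $n^{-2/3}$ against the best formula on average (Han et al. 2025, under Poisson sampling and with logarithms of the alphabet size). Church and Gale (1991) proposed to combine Good–Turing estimation with the two margins of a bigram table. Falahatgar et al. (2020) study competitive properties of Kneser–Ney smoothing, and Han et al. name the extension of their theory to $N$-grams as an open direction. Margins differ from the external covariates of Ignatiadis and Wager (2019): they are computed from the very counts which are being smoothed, and each of them ties many cells together.

We make three contributions. First, we find the exponent of the minimax regret for every fixed family of margins, for unrestricted alphabets as well as for alphabets bounded by powers of $n$. Secondly, we evaluate it for all decomposable models with unrestricted alphabets. Among these, the best formula can be learned exactly for the margins of the uniform, independence and conditional independence targets. Thirdly, we show that the sample-optimal weight can be matched, whereas the sample-optimal formula cannot once the row and column totals of a large table are both allowed.

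Section 2 places the known estimators in a common framework, and Sect. 3 states the results. Section 4 constructs the estimator, Sect. 5 proves the lower bounds, and Sect. 6 concludes. Four lemmas are proved in the appendices.

## 2 Regularisation by margins: previous approaches and benchmarks

### 2.1 Shrinkage estimators as functions of margins

Let $p$ be a distribution on a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and let $N\sim\mathrm{Mult}(n,p)$. For a cell $x$ and $A\subset[d]=\{1,\dots,d\}$ put
$$T_A(x)=\sum_{y:\,y_A=x_A}N(y).$$
A *scheme* is a family $\mathcal A$ of subsets of $[d]$ containing $\emptyset$ and $[d]$. We write $r=|\mathcal A|$ and $T(x)=(T_A(x))_{A\in\mathcal A}$. A *rule* is any function $f:\mathbb Z_+^{\mathcal A}\to[0,\infty)$. It estimates $p(x)$ by $f(T(x))$.

The shrinkage estimator is $\hat p_\lambda=\lambda\hat p^{(1)}+(1-\lambda)N/n$. Its uniform, independence and conditional independence targets are
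$$\hat p^{(1)}=\frac1{|\mathcal X|},\qquad \hat p^{(1)}=\frac{T_{\{1\}}T_{\{2\}}}{n^2},\qquad \hat p^{(1)}=\frac{T_{\{1,3\}}T_{\{2,3\}}}{nT_{\{3\}}},\tag{1}$$
where $d=2$ in the second case, $d=3$ in the third, and $0/0=0$. For fixed $\lambda$ these are rules for the smallest schemes containing the displayed margins. We denote these schemes by $\mathcal A^U$, $\mathcal A^{Ind}$ and $\mathcal A^{CI}$. Data-driven weights go back to Fienberg and Holland (1973) and Stone (1974).

### 2.2 Two benchmarks

Let $\ell(a,b)=a\log(a/b)-a+b$ and $KL(p,q)=\sum_x\ell(p(x),q(x))$. This is the usual divergence when $q$ sums to one, and it also applies to rules which do not. For a distribution $q$ on a two-way table, $KL(p,q)$ is the amount by which $\sum p\log\{q/(p_1p_2)\}$ falls short of the mutual information, $p_1,p_2$ being the marginals of $p$.

Fix $\alpha\in(0,\infty]^d$. The minimax regret is
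$$\mathcal R_n=\sup_{\mathcal X:\,|\mathcal X_i|\le n^{\alpha_i}}\ \inf_{\hat p}\ \sup_p\Big\{\mathbb E\,KL(p,\hat p)-\inf_f\mathbb E\,KL(p,f\circ T)\Big\}.\tag{2}$$
Here $\hat p$ is an arbitrary estimator and the rule $f$ may depend on $p$. The case $\alpha\equiv\infty$ is that of unrestricted alphabets.

We define $\mathcal R_n^*$ in the same way, with $\inf_f$ inside the expectation. The two benchmarks correspond to $\lambda_{MSE}$ and $\lambda_{SE}$ of Łazęcka and Mielniczuk (2022), with all rules in place of one line segment.

**Remark 1** The squared error would make (2) uninformative. The fractions $N/n$ have squared error risk at most $1/n$, and a regret of this order is unavoidable already for two cells.

**Remark 2** The best rule can be better than every fixed $\lambda$ by a constant. Let $p$ be uniform on the black squares of a $k\times k$ chessboard and $n=k^2$. For both relevant targets $n\hat p_\lambda(x)$ is asymptotically affine in $N(x)$. The best function of $N(x)$ is not: on the same scale it equals $2$ at every positive count and tends to $2/(1+e^2)$ at zero.

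## 3 Asymptotic behaviour of the minimax regret

Let $H$ denote Shannon entropy. Call a pair $(X,\nu)$, consisting of a finite-valued random vector $X=(X_1,\dots,X_d)$ and a number $\nu>0$, *feasible* if $H(X)\le\nu$, $H(X_i)\le\alpha_i\nu$ for all $i$, and
$$H(X\mid X_U)\le\frac12\sum_{A\in\mathcal A,\ A\not\subset U}\big(\nu-H(X_A)\big)\qquad\text{for all }U\subset[d].\tag{3}$$
Define $\kappa=\sup H(X)/\nu$ over the feasible pairs, and $\rho=1-\kappa$.

**Theorem 1** *For every fixed $d$, $\mathcal A$ and $\alpha$,*
$$\mathcal R_n=n^{-\rho+o(1)}.$$
*If the supremum defining $\kappa$ is attained by a vector with independent non-degenerate coordinates, then moreover $\mathcal R_n\ge cn^{-\rho}$ for some $c>0$ and all large $n$.*

The proof occupies Sects. 4 and 5. Condition (3) has the following interpretation. Take $\nu=\log n$. A margin with $e^{H(X_A)}$ values has counts of order $e^{\nu-H(X_A)}$, observed with errors of the order of their square root. Its count can therefore carry $(\nu-H(X_A))/2$ nats about its label. Then (3) is the condition of Slepian and Wolf (1973) for recovering the cell from these messages. When it holds, a rule can reproduce $p$ cell by cell, while an estimator pays about $1/n$ for each cell.

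**Corollary 1** *Let $\alpha\equiv\infty$, and let $\mathcal A$ consist of $\emptyset$, $[d]$ and the cliques and separators of a decomposable graph.*

(i) *For one clique (the scheme $\mathcal A^U$), $\rho=2/3$.*

(ii) *For two cliques, $\rho=1/4$ if they are disjoint ($\mathcal A^{Ind}$), and $\rho=1/6$ otherwise ($\mathcal A^{CI}$).*

(iii) *For three or more cliques, $\liminf_n\mathcal R_n>0$.*

*Proof* Measure entropies in units of $\nu$ and put $s=1-H(X)$, so that $1-H(X_A)=s+H(X\mid X_A)$. Variables lying in the same sets of $\mathcal A$ may be merged.

In case (i), condition (3) reads $1-s\le s/2$.

For $\mathcal A^{Ind}$ take $U=\emptyset$ and use $H(X_1|X_2)+H(X_2|X_1)\le1-s$. This gives $1-s\le\{3s+(1-s)\}/2$, or $s\ge1/4$. Independent variables with entropies $(3/8,3/8)$ are feasible.

For $\mathcal A^{CI}$ let $w=H(X\mid X_3)$, which is at least $H(X|X_1,X_3)+H(X|X_2,X_3)$. The choice $U=\{3\}$ gives $w\le(3s+w)/2$, or $w\le3s$. Then $U=\emptyset$ gives $1-s\le2s+w\le5s$. Independent variables with entropies $(1/4,1/4,1/3)$ are feasible.

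For (iii), take consecutive cliques $C_1,C_2,C_3$ of a junction tree, so that $C_1\cap C_3\subset C_2$ (Lauritzen 1996). Making variables constant or discarding margins cannot increase $\mathcal R_n$. Choose one variable in $C_1\setminus C_2$ and one in $C_3\setminus C_2$.

If $C_2\not\subset C_1\cup C_3$, add a variable belonging to $C_2$ only. The three cliques reduce to $\{1\},\{2\},\{3\}$, and independent variables of entropy $1/3$ are feasible.

Otherwise add one variable from $C_2\setminus C_3$ and one from $C_2\setminus C_1$. The cliques and separators reduce to $\{1,2\},\{2,3\},\{3,4\},\{2\},\{3\}$, and independent variables of entropy $1/4$ are feasible.

In both cases $\kappa=1$, and the second part of Theorem 1 applies. □

The exponent in (i) is that of Han et al. (2025). The three-way example in (iii) is a cube with side of order $n^{1/3}$, so it has a bounded number of observations per cell.

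**Remark 3** For nested margins $\emptyset=A_0\subsetneq\dots\subsetneq A_q=[d]$ and $\alpha\equiv\infty$ we have $\rho=(2/3)^q$. Indeed, with $s_j=1-H(X_{A_j})$, condition (3) becomes $s_j\le s_q+\frac12\sum_{i>j}s_i$. Downward induction gives $1=s_0\le(3/2)^qs_q$, with equality for $s_j=(2/3)^j$.

For the stochastic measure of accuracy the limit is reached sooner.

**Theorem 2** *If $\mathcal A$ contains two sets neither of which includes the other, and all $\alpha_i\ge1/2$, then $\liminf_n\mathcal R_n^*>0$.*

Thus for one-way tables the two benchmarks differ only in rate. For two-way tables with unrestricted alphabets, the first is approached at the rate $n^{-1/4+o(1)}$ and the second is not approached at all.

## 4 A cross-validation estimator attaining the exponent

**Theorem 3** *Fix $d,\mathcal A,\alpha$ and $\varepsilon>0$. There is an estimator $\hat p$ such that for all large $n$, uniformly over alphabets with $|\mathcal X_i|\le n^{\alpha_i}$ and over $p$,*
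$$\mathbb E\,KL(p,\hat p)\le\inf_f\mathbb E\,KL(p,f\circ T)+n^{-\rho+\varepsilon}.$$
*For each target in (1), the estimator built for its scheme also satisfies*
$$\mathbb E\,KL(p,\hat p)\le\mathbb E\min_{\lambda\in[0,1]}KL(p,\hat p_\lambda)+n^{-\rho+\varepsilon}.$$

We divide the cells into about $n^\kappa$ groups, on each of which the best rule is nearly a polynomial. The polynomials are then fitted by leave-one-out cross-validation. A fit can be unstable if a few rows dominate its group, so such rows are split off first.

It suffices to prove the bounds with $C_r\varepsilon$ in place of $\varepsilon$, where $C_r$ depends only on $r$. Put $L=\log n$, $D=\lceil12/\varepsilon\rceil$ and $\theta=np$. Other constants may depend on $\mathcal A,\alpha,\varepsilon$, and $n$ is large. For a set $B$ of cells write $\theta(B)=\sum_B\theta(x)$ and $\mathcal L_B(\theta,h)=\sum_B\ell(\theta(x),h(x))$.

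Attach independent uniform times in $[0,1]$ to the observations. By convexity of the loss they can be averaged out at the end. The timed sample is a Poisson process with intensity $\theta(x)\,dt$, conditioned on having $n$ points. We compute probabilities for the unconditioned process, and call an event *very likely* if it fails with probability $O(n^{-3})$. After conditioning, it fails with probability $O(n^{-5/2})$. Counts in a time interval $I$ are denoted by $N_I$.

### 4.1 Grouping of cells

For a non-empty $S\subset\mathcal A$ define the *atom*
$$V_S(x)=\big\{y:\ \{A\in\mathcal A:y_A=x_A\}=S\big\},\qquad \mu_S(x)=\theta(V_S(x)).$$
For fixed $x$ the atoms are disjoint. Let $\xi^0_S(x)$ and $\xi^1_S(x)$ be their counts in the first and second half of the time. If $M$ is the matrix whose columns are the indicator vectors $1_S\in\mathbb Z^{\mathcal A}$, then $T(x)=M(\xi^0(x)+\xi^1(x))$. Put $T^0=M\xi^0$.

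**Types.** The *type* of $x$ is the vector $(m_S)$, where $m_S$ is the smallest power of two not less than $\max(\xi_S^0(x),L^2)$. There are fewer than $2^r$ atoms. Hence for each type we can choose $i\in\{2,\dots,2^r+1\}$ such that no $m_S$ lies in $(n^{(i-1)\varepsilon},n^{i\varepsilon})$. Put $\eta=n^{-i\varepsilon}$.

Call $S$ *large* if $\eta m_S\ge1$. Otherwise $S$ is *small*, and $\eta m_S\le n^{-\varepsilon}$. Let $W(x)$ be the union of the small atoms of $x$. Fix $J=\lceil L^3\rceil$ disjoint blocks $I_1,\dots,I_J\subset(1/2,1]$ of length $\eta$.

Let $\mathcal E_1$ be the event that there are at most $2n$ points and that
$$\big|\sqrt{N_I(V)}-\sqrt{|I|\theta(V)}\big|\le L\tag{4}$$
for all atoms and all sets $V=\{y:y_A=x_A\}$, $A\in\mathcal A$. Here $I$ is either half, a block, or the union of the blocks, for any possible $\eta$. Let $\mathcal E_0$ be the event that (4) holds for the first half.

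The sets $V$ have at most $C(s+1)^r$ traces on $s$ points, whatever the alphabets. For a sample of size $s$ and a class with shatter coefficient $\mathbb S$, the relative Vapnik–Chervonenkis inequalities give
$$P\big(\sup_V|\sqrt{P_sV}-\sqrt{PV}|>t\big)\le8\,\mathbb S(2s)e^{-st^2/4}$$
(Boucheron et al. 2005, Theorem 5.1). Conditioning on the number of points in $I$ shows that $\mathcal E_1$ is very likely. On $\mathcal E_0$ we have
$$\mu_S\le8m_S,\qquad|\xi^0_S-\mu_S/2|\le CL\sqrt{m_S},\qquad\mu_S\ge m_S/2\ \text{ for large }S.\tag{5}$$

**Coarse groups.** For a given type let $\Sigma_1=\sum_Sm_S1_S1_S^\top$ and $\|v\|_1^2=v^\top\Sigma_1^{-1}v$. Choose a maximal set of cells of this type, called centres, whose vectors $T^0$ are more than 1 apart in this norm. Assign each cell, according to $T^0(x)$, to a centre within distance 1. This defines the *coarse groups* $\Gamma$. Let $t_\Gamma$ be twice the vector $T^0$ of the centre.

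For $x\in\Gamma$ the equation $Me=t_\Gamma-2T^0(x)$ has a real solution with $\sum e_S^2/m_S\le4$. Round it, and correct the result with the columns $1_{\{A\}}$, which are unit vectors. We obtain an integer solution $e(x)$, chosen as a function of the right-hand side, with $|e_S|\le C\sqrt{m_S}$. Put $k(x)=\xi^1(x)-\xi^0(x)-e(x)$. Then
$$T(x)=t_\Gamma+Mk(x),\qquad\text{and on }\mathcal E_1\quad|k_S(x)|\le C_0L\sqrt{m_S}\ \text{ for all }S.\tag{6}$$

**Lemma 1** *If $\kappa<1$ and there are $n$ observations, the number of coarse groups is at most $n^\kappa L^C$.*

Call $x$ *typical* if the inequality in (6) holds for all small $S$. Define
$$\pi_x(t)=P\big(T(x)=t,\ x\text{ typical}\mid\text{first half}\big),\qquad f_\Gamma(t)=\frac{\sum_{x\in\Gamma}\theta(x)\pi_x(t)}{\sum_{x\in\Gamma}\pi_x(t)}.$$
This is the best rule for the typical cells of $\Gamma$, on the scale of counts. Let $\Delta$ be the complex polydisc of vectors $z$ with $|z_S|<\sqrt{m_S}/L^3$ for large $S$ and $z_S=0$ for small $S$. Call an analytic function $\varphi$ on a polydisc *flat* if it is real at real points, $\varphi(0)=1$ and $|\varphi-1|\le1/2$.

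**Lemma 2** *Suppose $\mathcal E_0$ holds, $t=t_\Gamma+Mk^\circ$ for an integer vector with all $|k_S^\circ|\le C_0L\sqrt{m_S}$, and $\sum_\Gamma\pi_x(t)>0$. There is a flat $\varphi$ on $\Delta$ such that, for all integer $z\in\Delta$,*
$$f_\Gamma(t+Mz)=f_\Gamma(t)\varphi(z)\big(1+O(n^{-10})\big).\tag{7}$$

**Fine groups.** Fix $\Gamma$ and $j\le J$. Write $N''=N_{I_j}$, $\xi''_S(x)=N''(V_S(x))$, $k'=k-\xi''$ and $\sigma_S=\sqrt{\eta m_S}$. Consider the cells of $\Gamma$ for which $W(x)$ contains an observation in each of $I_1,\dots,I_{j-1}$. Split them according to

- the value of $k_S'(x)$, for every small $S$;
- the interval $[b_S,b_S+\sigma_S)$, $b_S\in\sigma_S\mathbb Z$, which contains $k_S'(x)+2\eta\xi_S^0(x)$, for every large $S$.

The resulting *fine groups* $G$ are determined by the data outside $I_j$. For $P\subset G$ let $P^\circ=\{x\in P:N''(W(x))=0\}$.

On $\mathcal E_1$ the union of the blocks contains at most $2^r(L+1)^2<J$ observations from $W(x)$. So each cell has a first block without such an observation, and the sets $G^\circ$ partition $\mathcal X$.

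For large $S$ put $u_S(x)=(k_S(x)-b_S)/\sigma_S$. By (5), on $\mathcal E_0$,
$$u_S(x)=\frac{\xi''_S(x)-\eta\mu_S(x)}{\sigma_S}+\beta_S(x),\qquad-1\le\beta_S(x)\le2,\tag{8}$$
where $\beta_S(x)$ is determined by $p$ and the data outside $I_j$. Hence $|u_S|\le CL^2$ on $\mathcal E_1$. Together with (6), this shows that on $\mathcal E_1$ each $\Gamma$ contains at most $J(CL\eta^{-1/2})^{2^r}$ non-empty sets $G^\circ$.

### 4.2 Cross-validation within groups

A *simple* subset of a fine group $G$ has the form
$$P=\{x\in G:\ x_A=v_A\text{ for }A\notin\mathcal B,\quad x_A\notin Q_A\text{ for }A\in\mathcal B\}.$$
Here $\mathcal B\subset\mathcal A$ is part of the description, $|Q_A|\le L^4$, and the $v_A$ and the elements of $Q_A$ are values observed in the first half. Let $\mathcal S$ be the family of large $S$ which meet $\mathcal B$, and let $u=(u_S)_{S\in\mathcal S}$. Below, $g$ is a polynomial in $u$ of degree at most $D$, and $\|g\|$ is the Euclidean norm of its coefficients.

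Put $\chi(w)=\prod_{i=1}^D(1-w/i)$, which equals $\mathbb I(w=0)$ for $w=0,\dots,D$. Regard
$$F_g(x;N'')=\chi\big(N''(W(x))\big)\,g(u(x))$$
as a function of $N''$, and let $\delta_x$ denote one observation in cell $x$. The leave-one-out statistic is
$$Y(P,g)=\sum_{x\in P}N''(x)\,F_g(x;N''-\delta_x).$$
Write $n_P=N''(P)$.

**Lemma 3** *For $\Lambda=L^{C_1}$ with a suitable $C_1$, the following is very likely. For all fine groups, all their simple subsets $P$ and all monomials $g$,*
$$|n_P-\eta\theta(P)|+\Big|Y(P,g)-\eta\sum_{P^\circ}\theta(x)g(u(x))\Big|\le\Lambda\big(1+\sqrt{\eta\theta(P)}\big).$$

Call $P$ *light* if $P^\circ=\emptyset$ or $n_P\le\Lambda^4$. Call $P$ *stable* if it is not light and there are weights $\tilde\theta\ge0$ on $P^\circ$ such that

(a) $m_{S\setminus\mathcal B}\ge m_S$ whenever $S\in\mathcal S$ and $S\not\subset\mathcal B$;

(b) $|Y(P,g)-\eta\sum_{P^\circ}\tilde\theta\,g(u)|\le3\Lambda\sqrt{n_P}$ for all monomials $g$;

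(c) $\eta\sum_{P^\circ}\tilde\theta\,g(u)^2\ge c_1n_P\|g\|^2$ for all $g$.

Both properties depend only on the data.

**Lemma 4** *For a suitable $c_1>0$, it is very likely that every fine group has a partition into at most $L^{4r}$ simple sets, each of them light or stable.*

**The estimator.** Choose such partitions. On a light part put $\hat\theta=1/|P^\circ|$ on $P^\circ$.

On a stable part choose $\tilde\theta$ as above and a cell $x_0\in P^\circ$. Let $\mathcal F$ consist of the functions
$$x\mapsto\gamma\,\varphi(u(x)-u(x_0)),$$
where $\gamma\ge0$ and $\varphi$ is flat on the polydisc of radius $\tau=\eta^{-1/2}/(2^rL^3)$. This is a convex cone, closed by Montel's theorem. Let $\hat\theta$ minimise $\mathcal L_{P^\circ}(\tilde\theta,\cdot)$ over $\mathcal F$. If any step of the construction is impossible, put $\hat\theta\equiv1$.

Finally, classify the cells by their coarse group, their vector $T(x)$ and whether they are typical. There are at most $n^C$ classes. Let $q_0$ give the same mass to each class and be uniform within classes. Define
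$$\hat p=\Big(1-\frac1n\Big)\frac{\hat\theta}{\hat\theta(\mathcal X)}+\frac{q_0}n.$$
Normalisation does not increase the loss. Also, $KL(p,q_0)$ exceeds the loss of the best function constant on the classes by at most the logarithm of their number. Thus, for every $q$ constant on the classes,
$$KL(p,\hat p)\le\frac{\mathcal L_{\mathcal X}(\theta,\hat\theta)+2}n,\qquad KL(p,\hat p)\le KL(p,q)+CL.\tag{9}$$

### 4.3 Proof of Theorem 3

If $\kappa=1$, the second inequality in (9) suffices. Let $\kappa<1$, and let $\mathcal E$ be the intersection of $\mathcal E_1$ with the events of Lemmas 3 and 4. Put $h(x)=f_\Gamma(T(x))$ for $x\in\Gamma$. We claim that on $\mathcal E$ every part satisfies
$$\mathcal L_{P^\circ}(\theta,\hat\theta)\le\mathcal L_{P^\circ}(\theta,h)+L^C/\eta.\tag{10}$$
We may rescale $h$ so that $h(P^\circ)=\theta(P^\circ)$, since this only lowers its loss.

*Light parts.* For $x,x_0\in G^\circ$ the vector $k(x)-k(x_0)$ vanishes on the small atoms and lies in $\Delta$. By (6) and (7), $h$ varies on $P^\circ$ by a factor of at most 4. The excess loss of $\hat\theta$ is therefore at most $1+\theta(P^\circ)\log(4\theta(P^\circ))$. Lemma 3 gives $\theta(P^\circ)\le L^C/\eta$, and (10) follows.

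*Stable parts.* The counts $T_A$ with $A\notin\mathcal B$ are constant on $P$. Hence (6) gives, for $x\in P^\circ$,
$$T(x)-T(x_0)=\sum_{S\in\mathcal S}\sigma_S\big(u_S(x)-u_S(x_0)\big)\big(1_S-1_{S\setminus\mathcal B}\big).$$
The right-hand side equals $Mz$, where $z$ is linear in $u(x)-u(x_0)$. By (a), this linear map sends the polydisc of radius $\tau$ into $\Delta$. So by (7), $h$ agrees with a member of $\mathcal F$ up to a factor $1+O(n^{-10})$. At a cost of $O(1)$ we may assume that $h\in\mathcal F$.

Lemma 3 implies $n_P/2\le\eta\theta(P)\le2n_P$. Together with (b) it gives
$$\Big|\sum_{P^\circ}(\theta-\tilde\theta)g(u)\Big|\le C\Lambda\sqrt{n_P}\,\|g\|/\eta.\tag{11}$$
Take $g=1$ here and in (c). Since $n_P>\Lambda^4$, the totals $\theta(P^\circ)$ and $\tilde\theta(P^\circ)$ agree within a factor 2. As $\mathcal F$ is a cone, $\hat\theta(P^\circ)=\tilde\theta(P^\circ)$. Consequently $v=\log(h/\hat\theta)$ is bounded by a constant.

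The logarithm of a flat function is analytic and bounded by 1. Also $|u(x)-u(x_0)|\le CL^2$ and $\tau\ge n^\varepsilon/(2^rL^3)$. Taylor's formula therefore gives $v=g(u)+O(n^{-10})$ on $P^\circ$, for some $g$ of degree at most $D$.

Optimality of $\hat\theta$ along the segment towards $h$ gives $\sum(h-\hat\theta)\ge\sum\tilde\theta(e^v-1)$. Using this, (11) and (c), we obtain
$$\begin{aligned}\mathcal L_{P^\circ}(\theta,\hat\theta)-\mathcal L_{P^\circ}(\theta,h)&=\sum(\theta v+\hat\theta-h)\\&\le\sum(\theta-\tilde\theta)v-\sum\tilde\theta\,(e^v-1-v)\\&\le\frac{C\Lambda\sqrt{n_P}\|g\|-c\,n_P\|g\|^2}{\eta}+O(1)\ \le\ \frac{C\Lambda^2}\eta.\end{aligned}$$
This proves (10).

*Summation.* We use Lemma 1, the bound on the number of sets $G^\circ$, and $\eta\ge n^{-(2^r+1)\varepsilon}$. Summing (10) and applying (9), we get on $\mathcal E$
$$KL(p,\hat p)\le KL(p,h/n)+n^{\kappa-1+C_r\varepsilon}.\tag{12}$$

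Now let $f$ be any rule. Define $\bar q(x)=f_\Gamma(T(x))/n$ if $\mathcal E_0$ holds and $x$ is typical, and $\bar q(x)=f(T(x))$ otherwise. For each $t$, the number $f_\Gamma(t)$ minimises $b\mapsto\sum_\Gamma\pi_x(t)\ell(\theta(x),b)$. Summing only over $t$ with $t_\emptyset=n$ shows that, in the multinomial model,
$$\mathbb E\,KL(p,\bar q)\le\mathbb E\,KL(p,f\circ T).$$
On $\mathcal E$ we have $\bar q=h/n$ and use (12). Outside $\mathcal E$ we use (9) with $q=\bar q$, which contributes $O(Ln^{-5/2})$. This proves the first assertion.

The only property of $f_\Gamma$ used in (12) was (7). Let $t=T(x_0)$. A coordinate $t_A$ is changed by $Mz$, $z\in\Delta$, only if some large $S$ contains $A$. For each such $S$ we have $t_A>m_S/2$, so the relative change is $o(1)$. Hence $N/n$, the targets (1) and all their non-negative combinations satisfy (7). Thus (12) holds on $\mathcal E$ with $\hat p_\lambda$ in place of $h/n$, simultaneously for all $\lambda$. Outside $\mathcal E$ we again apply (9). □

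## 5 Lower bounds

Both constructions perturb a table by amounts which are at the level of the noise. We keep the notation $\theta=np$.

**Lemma 5** *Let $\Omega$ be a set of at least two cells, all but at most one of which are divided into blocks of two or four. Let $\theta=\theta^0\pm\sqrt a$ on each block, according to a fixed balanced pattern of signs multiplied by an independent random sign. If always $a/5\le\theta\le5a$ on $\Omega$, then every estimator has average risk at least $c_0|\Omega|/n$, with an absolute $c_0>0$.*

*Proof* This is Assouad's argument (Tsybakov 2009, Chap. 2). The laws of two samples which differ by the sign of one block have divergence at most $\sum(\theta-\theta')^2/\theta'\le80$. Hence each sign is guessed wrongly with probability bounded away from zero. The two values of a cell satisfy $(\sqrt\theta-\sqrt{\theta'})^2\ge1/5$, and $\ell(s,t)\ge(\sqrt s-\sqrt t)^2$. Summing over the cells proves the claim. □

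For $\Omega\subset\mathcal X$ let $\Omega_U$ be its projection on the coordinates $U$. Call $\Omega$ *regular* if, for each $U$, all fibres of this projection have the same size.

**Lemma 6** *There is $\delta=\delta(\mathcal A)>0$ with the following property. Let $\Omega$ be regular, $R_A=n/|\Omega_A|$ and $a=n/|\Omega|\ge1/\delta$. Assume that*

(i) *$|\Omega_U|\le\delta|\Omega_{U'}|$ whenever $U\subsetneq U'$;*

(ii) *$|\Omega|/|\Omega_U|\le\delta\prod_{A\in\mathcal A,A\not\subset U}R_A^{1/2}$ whenever $U\ne[d]$;*

(iii) *either $\Omega=\mathcal X$ or $a\ge\log^2|\mathcal X|$.*

*Then every estimator on $\mathcal X$ has regret at least $c_0|\Omega|/(2n)$ at some $p$.*

*Proof* Let $w_A(v)$, for $A\in\mathcal A$ and $v\in\Omega_A$, be independent and uniform on $[-1/(2r),1/(2r)]$. On $\Omega$ put
$$\theta^0(x)=\zeta a\Big(1+\sum_Aw_A(x_A)\Big),$$
where $\zeta\in[2/3,2]$ makes the total equal to $n$. Put $\theta^0=0$ elsewhere. Perturb $\theta^0$ on pairs of cells as in Lemma 5. It remains to find a rule, depending on $p$, whose average risk is at most $c_0|\Omega|/(2n)$.

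Let $\theta^0_A(x)$ be the $A$-margin of $\theta^0$ at $x$. For $b\ge1$, attach to $x\in\Omega$ the box
$$B(x)=\prod_A\big[\theta_A^0(x)-b\sqrt{R_A},\ \theta_A^0(x)+b\sqrt{R_A}\big].$$
Over the signs and the sample, $T_A(x)-\theta^0_A(x)$ has fourth moment at most $CR_A^2$. So $T(x)\notin B(x)$ with probability at most $Cb^{-4}$.

Next take $x\ne x'$ in $\Omega$ which agree exactly on the coordinates $U$. If their boxes meet, then for all $A\not\subset U$
$$\frac{|\theta_A^0(x)-\theta_A^0(x')|}{\zeta R_A}\le\frac{3b}{\sqrt{R_A}}.$$
The quantities inside the modulus, divided by $\zeta R_A$, are affine functions of $(w_{A'}(x_{A'}))_{A'\not\subset U}$, the other $w$'s being fixed. With $X$ uniform on $\Omega$, the coefficient of $w_{A'}(x_{A'})$ is
$$P(X_{A'}=x_{A'}\mid X_A=x_A)-P(X_{A'}=x_{A'}\mid X_A=x'_A).$$
It equals 1 if $A'\subset A$, and otherwise has modulus at most $\delta$, by (i). The matrix is thus close to a unitriangular one, and has determinant at least $1/2$ for small $\delta$. So the two boxes meet with probability at most $Cb^r\prod_{A\not\subset U}R_A^{-1/2}$. By (ii), $B(x)$ meets some other box with probability at most $Cb^r\delta$.

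Define $nf(t)=\theta(x)$ if $B(x)$ is the only box containing $t$, and $nf(t)=\max(t_{[d]},a/5)$ otherwise. The rule is exact at $x$ outside an event of probability $\pi\le C(b^{-4}+b^r\delta)$. In all cases $nf\ge a/5$ and
$$|nf(T(x))-\theta(x)|\le|N(x)-\theta(x)|+(b+1)\sqrt a.$$
Since $\ell(s,t)\le(s-t)^2/t$, the expected loss of a cell on the scale of counts is at most $C(b^2\pi+\sqrt\pi)$. This is as small as we wish if first $b$ is large and then $\delta$ is small.

If $\Omega\ne\mathcal X$, redefine $nf(t)=1/|\mathcal X|$ when $t_{[d]}=0$. The cells outside $\Omega$ then cost at most $1\le\delta|\Omega|$ in total. A cell of $\Omega$ costs at most $Cae^{-a/5}\log(5a|\mathcal X|)$ more, which is small by (iii). □

*Proof of Theorem 1* The upper bound is Theorem 3. For the lower bound take a feasible pair $(X,\nu)$ and $\varepsilon\in(0,1)$, and let $s=\lfloor(1-\varepsilon)\nu^{-1}\log n\rfloor$. We use type classes, which are the standard way of turning entropies into sizes of regular sets (cf. Chan and Yeung 2002).

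Let $\Omega^0$ be the set of sequences of length $s$ with a given joint empirical distribution, which converges to the law of $X$. It is regular, because permutations of the positions act transitively on it. Moreover $\log|\Omega^0_U|=sH(X_U)+o(s)$.

Append to each of the $d$ coordinates a free symbol with $\lceil1/\delta\rceil$ values. Call the resulting set $\Omega$, and let $\mathcal X_i=\Omega_{\{i\}}$. Then (i) holds, $|\mathcal X_i|\le n^{\alpha_i}$, $|\mathcal X|\le n^d$ and $a\ge n^{\varepsilon-o(1)}$. Condition (ii) follows from (3), with a factor $n^{\varepsilon/2-o(1)}$ to spare. Lemma 6 gives
$$\mathcal R_n\ge n^{(1-\varepsilon)H(X)/\nu-1-o(1)},$$
and we let $\varepsilon\to0$ and $H(X)/\nu\to\kappa$.

If the supremum is attained by independent non-degenerate coordinates, apply Lemma 6 to $\Omega=\mathcal X$ with $|\mathcal X_i|=\lfloor\delta n^{H(X_i)/\nu}\rfloor$. Then $|\Omega|\ge cn^\kappa$. □

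*Proof of Theorem 2* Choose one variable in each of the two set differences and make the remaining variables constant. Then $T$ contains the row and column totals of a $k\times k$ table. Take $k$ even with $k\sim\sqrt{\delta n}$, so that $a=n/k^2$ is a large constant. Put
$$\theta^0(i,j)=\zeta a(1+i/k)(1+j/k),$$
with $\zeta\in[1/4,1]$ normalising the total to $n$. Perturb disjoint $2\times2$ blocks in a chessboard pattern, which leaves the margins unchanged. By Lemma 5 every estimator has average risk at least $c_0/a$.

The row totals have means of order $R=n/k$. The totals of rows $i\ne i'$ have a sum $s\ge cR$ except with probability $e^{-cR}$. Given $s$, the first total is binomial with a parameter differing from $1/2$ by at least $c|i-i'|/k$. So the two are equal with probability at most
$$CR^{-1/2}\exp\{-cR(i-i')^2/k^2\}+e^{-cR}.$$
Summing over $i'$, row $i$ shares its total with another row with probability at most $Ck/R+ke^{-cR}\le C/a$. The same holds for columns.

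For the observed sample, assign the true probability to each cell whose row and column totals are both unshared. Assign $\max(N(x),a/5)/n$ to the other cells. This is a function of $T(x)$. By the Cauchy–Schwarz inequality its expected loss is at most $Ca^{-3/2}$, which is below $c_0/(2a)$ for small $\delta$. □

## 6 Conclusions

The cost of learning the best regularisation based on a family of margins is governed by the number of cells which the noisy marginal counts can identify. For decomposable models with unrestricted alphabets, the cost vanishes only for the three targets in (1). Optimality for the observed sample can be matched over the shrinkage weight, but not over all functions of two non-nested margins.

Several questions remain. The estimator involves a search over partitions, and we have no efficient version of it. We have not determined the factor $n^{o(1)}$, nor the order of $\mathcal R_n^*$ for general nested schemes. The results concern estimation of the table, and their consequences for the accuracy of variable selection are not studied here.

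## A Proof of Lemma 1

There are at most $L^C$ types. Fix one, and let $\Omega$ be any set of at most $n$ of its centres. Put $R_A=\sum_{S\ni A}m_S$. Then $R_A\le CL^2\max(T_A^0(x),1)$ for $x\in\Omega$. Summing over the distinct values of $x_A$ gives
$$|\Omega_A|\le CL^2n/R_A.\tag{13}$$

Fix $U\ne[d]$ and a value of $x_U$, and let $\mathcal J=\{A\in\mathcal A:A\subset U\}$. The vectors $T^0(x)$ of the corresponding centres differ by elements of the subspace $E=\{v:v_{\mathcal J}=0\}$. They are 1-separated in $\|\cdot\|_1$. Their differences have the form $Mk$ with $|k_S|\le m_S$. Hence they satisfy $v^\top\Sigma_2^{-1}v\le2^r$, where $\Sigma_2=\sum m_S^21_S1_S^\top\succeq\Sigma_1$.

The volume of $\{v\in E:v^\top\Sigma^{-1}v\le1\}$ is proportional to $(\det\Sigma/\det\Sigma_{\mathcal{JJ}})^{1/2}$. By the Cauchy–Binet formula, a principal minor of $\Sigma_i$, $i=1,2$, is within constant factors of the largest product $\prod m_S^i$ over sets of columns giving a non-zero minor of the corresponding rows of $M$. So each principal minor of $\Sigma_2$ is comparable to the square of that of $\Sigma_1$. Comparing volumes and applying the Hadamard–Fischer inequality, we bound the number of these centres by
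$$C\Big(\frac{\det\Sigma_1}{\det(\Sigma_1)_{\mathcal{JJ}}}\Big)^{1/2}\le C\prod_{A\not\subset U}R_A^{1/2}.\tag{14}$$

Let $X$ be uniform on $\Omega$ and $\nu=\log(nL^7)$. By (13), $\log R_A\le\log(CL^2n)-H(X_A)$. By (14), $H(X|X_U)\le\log C+\frac12\sum_{A\not\subset U}\log R_A$. Thus $(X,\nu)$ is feasible, and $|\Omega|\le(nL^7)^\kappa$. This is less than $n$, so the type has fewer than $n$ centres, and we may take all of them as $\Omega$. □

## B Proof of Lemma 2

Fix $x\in\Gamma$. Given the first half, the coordinates of $k(x)$ are independent shifted Poisson variables. Let $Q$ be the joint mass function of the large coordinates. For an integer vector $h$ of small coordinates let
$$\Phi(h)=\{k:\ M(k,h)=t-t_\Gamma\},$$
where $k$ runs over integer vectors of large coordinates. Then
$$\pi_x(t+Mz)=\sum_hP(k_{\rm small}(x)=h)\sum_{k\in\Phi(h)}Q(k+z),$$
the outer sum being over $|h_S|\le C_0L\sqrt{m_S}$.

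Every vector in the lattice generated by the large columns of $M$ has an integer preimage of comparable norm; to see this, fix preimages of a lattice basis. Apply this to the image of $k^\circ_{\rm small}-h$, and recall that each small $m_S$ is less than each large one. It follows that a non-empty $\Phi(h)$ contains a point with all $|k_S|\le CL\sqrt{m_S}$.

At this point $Q(k+z)\ge e^{-CL^2}$ for integer $z\in\Delta$, by (5) and Stirling's formula. The points with some $|k_S|>L^2\sqrt{m_S}$ contribute at most $e^{-cL^4}$, by the Poisson tail bound. They can therefore be dropped with relative error $O(n^{-10})$.

For the remaining points put $a_S=k_S+\xi_S^0(x)+e_S(x)=\mu_S/2+O(L^2\sqrt{m_S})$. Then
$$\frac{Q(k+z)}{Q(k)}=\prod_{S\text{ large}}\Big(\frac{\mu_S}2\Big)^{z_S}\frac{a_S!}{(a_S+z_S)!}.$$
With factorials interpreted through the gamma function, this is analytic on $\Delta$. Its logarithmic derivative in $z_S$ is $\log(\mu_S/2)-\psi(a_S+z_S+1)=O(L^2/\sqrt{m_S})$, where $\psi$ is the digamma function. So the ratio is $1+O(1/L)$ on $\Delta$.

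Weighted averages preserve these properties. Thus $\pi_x(t+Mz)=\pi_x(t)\varphi_x(z)(1+O(n^{-10}))$, with $\varphi_x$ analytic, real at real points, $\varphi_x(0)=1$ and $\varphi_x=1+O(1/L)$. Averaging over $x$ in the numerator and the denominator of $f_\Gamma$, and dividing, gives (7). □

## C Proof of Lemma 3

Condition on the data outside $I_j$, assuming that $\mathcal E_0$ holds and that they contain at most $2n$ points. The counts $N''(x)$ are independent Poisson variables with means $\omega(x)=\eta\theta(x)$. Fix $P$ and a monomial $g$, and set
$$Z=Y(P,g)-\sum_P\omega(x)F_g(x;N'').$$
We show that for $q\ge2$
$$(\mathbb E|Z|^q)^{1/q}\le Cq^{2D+1}\big(1+\sqrt{\omega(P)}\big).\tag{15}$$

*Expansion.* For a kernel $h$ on $\mathcal X^a$, the multiple Poisson integral is
$$\mathcal I_a(h)=\sum_{B\subset[a]}(-1)^{a-|B|}\int h\,d(N'')^{(|B|)}\,d\omega^{a-|B|},$$
where the factorial measure acts on the arguments in $B$ (Last and Penrose 2018, Chap. 12). Directly from this definition,
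$$\mathcal I_{a+1}(h)=\sum_x\big\{N''(x)\,\mathcal I_a(h(x,\cdot))(N''-\delta_x)-\omega(x)\,\mathcal I_a(h(x,\cdot))(N'')\big\}.\tag{16}$$
The integral of $1_V^{\otimes a}$ is the monic Charlier polynomial $\mathcal C_a$ of $N''(V)$, and such integrals multiply over disjoint sets $V$. These polynomials satisfy
$$(N''(V)-\omega(V))\,\mathcal C_a=\mathcal C_{a+1}+a\,\mathcal C_a+a\,\omega(V)\,\mathcal C_{a-1}.$$

By (8), $F_g(x;\cdot)$ is a polynomial of degree at most $2D$, with bounded coefficients, in variables $(N''(V)-\omega(V))/\sigma$. Here $V$ is a large atom of $x$ with $\sigma=\sigma_S$, or $V=W(x)$ with $\sigma=1$. These sets are disjoint, $\sigma\ge1$ and $\omega(V)\le8\sigma^2$. The recurrence and (16) then express $Z$ as a sum of boundedly many integrals $\mathcal I_{a+1}(h)$ with $a\le2D$ and
$$h(x,y_1,\dots,y_a)=\mathbb I(x\in P)\,b(x)\prod_{l=1}^a\frac{\mathbb I(y_l\in V_l(x))}{\sigma_l},\qquad|b(x)|\le C.$$

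*Decoupling.* Cut $I_j$ into $K$ equal slices. As $K\to\infty$, $\mathcal I_{a+1}(h)$ is the almost sure limit of the multilinear sum of centred slice counts over distinct slices. By de la Peña and Giné (1999, Theorem 3.1.1), the $L^q$ norm of a sum over distinct indices is at most $C_a$ times that of its decoupled version, in which each argument uses an independent copy of the sample. Dominated convergence therefore bounds the $L^q$ norm of $\mathcal I_{a+1}(h)$ by a constant times that of
$$\sum_{x\in P}\tilde N_0(x)H_x,\qquad H_x=b(x)\prod_{l=1}^a\frac{\tilde N_l(V_l(x))}{\sigma_l},$$
where the $\tilde N_l$ are independent copies of $N''-\omega$.

For constants $H_x$, Rosenthal's inequality for Poisson sums bounds the $L^q$ norm of $\sum\tilde N_0(x)H_x$ by
$$Cq\Big\{\Big(\sum\omega H^2\Big)^{1/2}+\Big(\sum\omega|H|^q\Big)^{1/q}\Big\}.$$
In particular our $H_x$ have $L^q$ norm at most $Cq^a$. Applying the inequality conditionally on them, and then Minkowski's inequality, gives (15). The same bound holds for $n_P-\omega(P)$.

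*Union bound.* There are at most $n^C$ fine groups, each with at most $\exp(L^6)$ simple subsets. Markov's inequality with $q=L^7$ makes the bounds simultaneous, for a suitable $\Lambda$.

It remains to replace $\chi(w)$ by $\mathbb I(w=0)$, where $w=N''(W(x))$. They differ only if $w>D$, and $\omega(W(x))\le Cn^{-\varepsilon}$. Since $w$ is independent of the $u_S(x)$,
$$\mathbb E\big[\,|\chi(w)-\mathbb I(w=0)|\,|g(u(x))|\,\big]\le Cn^{-\varepsilon(D+1)}\le Cn^{-12}.$$
Multiply by $\omega(x)$ and sum over all cells, blocks and monomials in the large coordinates. By Markov's inequality it is very likely that the total error is at most 1. □

## D Proof of Lemma 4

Condition as in Appendix C. We construct a partition which depends on $p$ but not on $N''$. The splitting is in the spirit of regularity lemmas for polynomials (Diakonikolas et al. 2010).

*Splitting.* Start with $P=G$ and $\mathcal B=\mathcal A$. Stop if $\eta\theta(P)\le1$. Otherwise, suppose that some $A\in\mathcal B$ has a value $v$ carrying more than the fraction $L^{-2}$ of $\theta(P)$. Split off $P\cap\{x_A=v\}$ and treat it recursively with $\mathcal B\setminus\{A\}$. Continue with the remainder and the same $\mathcal B$. If there is no such value, stop and call $P$ *spread*.

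The mass of the remainder falls by the factor $1-L^{-2}$ at each step. So each level has at most $L^3+1$ steps, and the depth is at most $r$. Each value used has mass above $n^{2\varepsilon}/L^2$, so by (4) it occurs in the first half. We thus obtain at most $L^{4r}$ simple sets.

On the event of Lemma 3, the sets with $\eta\theta(P)\le1$ are light. On the same event, a set which is not light satisfies (b) with $\tilde\theta=\theta$. It remains to verify (a) and (c) for a spread set which is not light.

*Condition (a).* For a non-empty $S_0\subset\mathcal A\setminus\mathcal B$ let
$$V^*(S_0)=\bigcup_{S:\,S\setminus\mathcal B=S_0}V_S(x).$$
This set is the same for all $x\in P$. Suppose that some $S\in\mathcal S$ has $S\setminus\mathcal B=S_0$. Take the one with the largest $m_S$, and choose $A\in S\cap\mathcal B$.

Since $P$ is spread, it has at least $L^2$ cells with distinct values of $x_A$. Their atoms $V_S(x)$ are disjoint subsets of $V^*(S_0)$, so $\theta(V^*(S_0))\ge L^2m_S/2$ by (5). For a fixed $x\in P$, the atoms in $V^*(S_0)$ other than $V_{S_0}(x)$ have total mass at most $2^{r+3}m_S$. Hence $8m_{S_0}\ge(L^2/2-2^{r+3})m_S$, which proves (a).

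*Condition (c).* By (a), if $S_0\subset\mathcal A\setminus\mathcal B$ is small, then all atoms in $V^*(S_0)$ are small. Hence $W(x)=W^*\cup W'(x)$, where $W^*$ is common to all $x\in P$ and $W'(x)$ is the union of the small atoms whose index meets $\mathcal B$. As $P^\circ\ne\emptyset$, we have $N''(W^*)=0$. So $P^\circ=\{x\in P:N''(W'(x))=0\}$.

By (5) and (8), the coordinates of $u(x)$ are independent. Their laws lie in a weakly compact family of non-degenerate affine images of Poisson and normal laws, with uniformly bounded moments of each order. All these laws have infinite support. Compactness gives $\mathbb E\,g(u(x))^2\ge c\|g\|^2$, and the moment bounds allow truncation at $\max_S|u_S|\le C$. The event $N''(W'(x))=0$ is independent of $u(x)$ and has probability at least $1/2$. If $\iota_x$ is the indicator of this event and of the truncation, then
$$\mathbb E[\iota_x\,g(u(x))^2]\ge c\|g\|^2.\tag{17}$$

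Let $\phi_x$ be $\iota_x$ times a product of two monomials in $u(x)$. It is bounded, and it depends on $N''(y)$ only if $y_A=x_A$ for some $A\in\mathcal B$. Put $a_x=L^2\theta(x)/(r\theta(P))$. Since $P$ is spread, the weights $a_x$ of the functions which depend on a given $N''(y)$ sum to at most 1.

For non-negative functions of independent variables, with weights satisfying this condition, Finner's (1992) inequality states that $\mathbb E\prod f_x^{a_x}\le\prod(\mathbb Ef_x)^{a_x}$. Together with Hoeffding's lemma it gives
$$\mathbb E\exp\Big\{t\sum_Pa_x(\phi_x-\mathbb E\phi_x)\Big\}\le\exp(Ct^2L^2).$$
Hence, for each fixed $\gamma>0$,
$$\Big|\sum_P\theta(x)(\phi_x-\mathbb E\phi_x)\Big|\le\gamma\,\theta(P)$$
except with probability $2\exp(-c\gamma^2L^2)$. A union bound covers all parts and all pairs of monomials. For small $\gamma$, (17) yields $\sum_{P^\circ}\theta\,g(u)^2\ge c\,\theta(P)\|g\|^2$ for all $g$. Since $\eta\theta(P)\ge n_P/2$, this is (c) with $\tilde\theta=\theta$. □
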